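# Optimal Rates for Distribution Estimation under User-level Local Differential Privacy, with and without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds $m$ samples from a distribution on $k$ symbols and protects the whole batch by $\varepsilon$-local differential privacy (LDP). We determine, up to absolute constants, how many users are needed to reach total variation error $\alpha$. The result covers all $k$ and $m$, all $\varepsilon\le k$, and all $\alpha$ below an absolute constant, for both non-interactive and sequentially interactive protocols. The two answers differ. Without interaction, the logarithmic factor left open by Acharya, Liu and Sun is necessary. With interaction, their rates can be beaten by having users report symbols that they saw unusually often. This can save a factor of order $\log k/\log\log k$ in the number of users. It also produces a new phase, in which the number of users is nearly linear in $1/\alpha$.

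## 1 Introduction

In local differential privacy, users randomize their data before a server sees it. When a user owns many records, the natural requirement is to protect all of them with a single privacy budget. Acharya, Liu and Sun [1] studied discrete distribution estimation in this model. Their bounds show that extra samples per user reduce the error, in a way that changes with $m$ and $\varepsilon$.

Their upper and lower bounds differ by a logarithmic factor for intermediate $m$, and both come with conditions on the number of users. Their upper bounds are attained without interaction, which is known to be unnecessary when $m=1$. This leaves the following question.

> *What is the exact order of the number of users needed, and does it depend on whether the protocol is interactive?*

We answer both parts with a single formula. It has a parameter $t$, which is the number of repetitions of a symbol that a protocol can exploit. Non-interactive protocols can do no better than $t=1$. For interactive protocols, the best $t$ is limited by the privacy budget, the alphabet size and the target accuracy.

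**Organization.** Section 1.1 fixes the model and Section 2 presents the results. Sections 3 and 4 give the non-interactive and interactive algorithms. Section 5 treats the lower bounds. The appendices contain the remaining proofs.

### 1.1 Problem setup and preliminaries

Let $\Delta_k$ be the set of distributions on $[k]$, where $k\ge2$. User $u\in[n]$ holds $X_u\sim p^{\otimes m}$, independently of the other users, and sends one message $Y_u$ through a channel $W_u$.

**Definition.** A channel $W$ on $[k]^m$ is *$\varepsilon$-LDP at user level* if $W(S\mid\mathbf x)\le e^\varepsilon W(S\mid\mathbf x')$ for all $\mathbf x,\mathbf x'\in[k]^m$ and all events $S$.

As in [1], all parties share a random seed $U$. In an *interactive* protocol, $W_u$ is chosen from $U$ and $Y_1,\dots,Y_{u-1}$. In a *non-interactive* protocol it is chosen from $U$ alone.

Let $\mathcal R^{\rm int}$ and $\mathcal R^{\rm ni}$ be the infimum of $\sup_p\mathbb E\,d_{\rm TV}(\hat p,p)$ over $\varepsilon$-LDP protocols of the two kinds. Let $n^{\rm int}(\alpha)$ and $n^{\rm ni}(\alpha)$ be the least $n$ for which the respective risk is at most $\alpha$.

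Logarithms are natural. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. We write $W^p$ for the law of the message when $X\sim p^{\otimes m}$. For general message spaces, sums over messages should be read as integrals of densities with respect to a fixed $W(\cdot\mid\mathbf x_0)$.

We use three standard facts throughout:

- Privacy parameters add under composition.
- $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$ (Donsker–Varadhan).
- If $P$ is a product measure, then $\mathrm{KL}(Q\|P)\ge\sum_i\mathrm{KL}(Q_i\|P_i)$.

## 2 Prior work and our results

For $m=1$ the minimax risk is known, and interaction does not improve its order [3, 6, 10, 17]. For general $m$, non-interactive protocols in [1] achieve the following errors, in addition to the non-private term $\sqrt{k/(mn)}$:

- $\sqrt{k^2/(mn\varepsilon^2)}$ for $\varepsilon<1$, provided $n\gtrsim k\log(m)/\varepsilon^2$;
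- $\sqrt{k^2/(mne^\varepsilon)}$ for $\varepsilon>1$ and $m<k/e^\varepsilon$, provided $n\gtrsim m\log m$;
- $\sqrt{k\log(1+k/m)/(n\varepsilon)}$ for $\varepsilon>1$ and $m\ge k/e^\varepsilon$, provided $n\gtrsim(m\wedge k)\log(m)/\varepsilon$.

The first two are matched there by lower bounds. For the third, the stated lower bound is $\sqrt{k/(n\varepsilon)}$ when $m<k$ and $\sqrt{k^2/(mn\varepsilon)}$ when $m\ge k$. Both require $n>(k/\varepsilon)^2$. Whether the logarithm is needed is posed as an open question.

Similar gaps and conditions remain in the communication-constrained version of the problem [2, 18]. Later work on user-level LDP treats other tasks, including mean and density estimation [13, 19]. In particular, Kent, Berrett and Yu [13] showed that metric entropy imposes an error floor as $m\to\infty$. For the central model, see [12]. Interaction is known to help under sparsity assumptions [5]; we make no structural assumption on $p$.

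**Our results.** Put
$$\lambda=\frac mk,\qquad \bar\varepsilon=\varepsilon\wedge\varepsilon^2,\qquad \kappa=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad g(t)=\frac{t}{\log(1+t/\lambda)},$$
and define
$$\Phi_t(\alpha)=\frac{k}{m\alpha^2}+\frac{k^2}{m\kappa\alpha^2}+\frac{k}{\bar\varepsilon}\log\frac1\alpha+\frac{k}{\bar\varepsilon\,\alpha^2\,g(t)}.\tag{1}$$
Finally, let
$$L=1\vee\Big(\varepsilon\wedge\log\frac k\varepsilon\Big),\qquad \tau=1\vee\frac{L}{\log(e+L/\lambda)},\qquad t_*=\tau\wedge\frac1\alpha .$$

**Theorem 1.** *There is an absolute constant $\alpha_0>0$ such that, for all $k\ge2$, $m\ge1$, $0<\varepsilon\le k$ and $0<\alpha\le\alpha_0$,*
$$n^{\rm ni}(\alpha)\asymp\Phi_1(\alpha)\qquad\text{and}\qquad n^{\rm int}(\alpha)\asymp\Phi_{t_*}(\alpha).$$

To express this in terms of risk, set
$$\varrho_t=\sqrt{\frac{k}{mn}}+\sqrt{\frac{k^2}{mn\kappa}}+\sqrt{\frac{k}{n\bar\varepsilon g(t)}}.$$

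**Corollary 2.** *Let $\varepsilon\le k$. For every $n$, we have $\mathcal R^{\rm ni}\gtrsim1\wedge\varrho_1$ and $\mathcal R^{\rm int}\gtrsim1\wedge\varrho_\tau$. The first bound is tight when $n\ge C(k/\bar\varepsilon)\log(2+\lambda)$. The second is tight when $n\ge C(k/\bar\varepsilon)(L+\log(2+\lambda))$.*

| Regime | Non-interactive | Interactive |
|---|---|---|
| $\varepsilon<1$ | $\sqrt{\frac{k^2}{mn\varepsilon^2}}$ | same |
| $\varepsilon\ge1,\ m\le k/e^\varepsilon$ | $\sqrt{\frac{k^2}{mne^\varepsilon}}$ | same |
| $\varepsilon\ge1,\ k/e^\varepsilon\le m\le k/e^L$ | $\sqrt{\frac{k\log(1+k/m)}{n\varepsilon}}$ | same |
| $\varepsilon\ge1,\ k/e^L\le m\le kL$ | $\sqrt{\frac{k\log(1+k/m)}{n\varepsilon}}$ | $\sqrt{\frac{k}{n\varepsilon L}}\,\log\big(e+\frac{kL}m\big)$ |
| $\varepsilon\ge1,\ m\ge kL$ | $\sqrt{\frac{k^2}{mn\varepsilon}}$ | same |

*Table 1: Minimax risks under the conditions of Corollary 2. Add $\sqrt{k/(mn)}$ to each entry and truncate at 1.*

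**Dependence on $m$.** The factor $\log(1+k/m)$ of [1] is necessary for non-interactive protocols. Interactive protocols improve on it in a window around $m=k$. For $\varepsilon=\log k$, $m\asymp k/\log k$ and small $\alpha$, they need fewer users by a factor of order $\log k/\log\log k$.

**Dependence on $\varepsilon$.** Take $m=k$, $2\le\varepsilon\le\log k$ and $n$ large. Then
$$\mathcal R^{\rm ni}\asymp\frac1{\sqrt\varepsilon}\sqrt{\frac kn},\qquad \mathcal R^{\rm int}\asymp\frac{\log\varepsilon}{\varepsilon}\sqrt{\frac kn}.$$
Hence the lower bound $\sqrt{k^2/(mn\varepsilon)}$, stated in [1] for all $m\ge k$, fails for interactive protocols at $m=k$. The information bound in its proof assumes $m>k\log k$. Corollary 2 shows that the lower bound holds for $m\ge k$ without interaction and for $m\ge kL$ with interaction. Neither case needs $n>(k/\varepsilon)^2$.

**Dependence on $\alpha$.** Take $m=k$, $\varepsilon=\log k$ and $1/\tau\le\alpha\le\alpha_0$. Then
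$$n^{\rm ni}(\alpha)\asymp\frac{k}{\varepsilon\alpha^2},\qquad n^{\rm int}(\alpha)\asymp\frac{k\log(1/\alpha)}{\varepsilon\alpha}.$$

**Scope.** At $\varepsilon=k$, expression (1) has order $k/(m\alpha^2)+\log(1/\alpha)$. So for $\varepsilon>k$ the non-private order is attained up to an additive $O(\log(1/\alpha))$ users. We make no claim about running time, since the server in Section 3.1 searches an exponentially large net.

### 2.1 Our approach

**Observation 1.** A Poisson count with mean $mp_x$ equals $t$ with probability $e^{-mp_x}(mp_x)^t/t!$. Comparing how often $x$ appears $t$ times with how often it is absent therefore measures $p_x^t$. This divides the relative error in $p_x$ by $t$.

For $t\ge\lambda$, naming a symbol that appeared $t$ times costs a privacy budget of about $t\log(1+t/\lambda)$. It reduces the variance by a factor $t^2$. The ratio of gain to cost is $g(t)$. The principle that the tails of the score control how much information a private message can retain appears in the Fisher information bounds of Barnes, Chen and Özgür [7].

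**Observation 2.** To use this gain, the protocol must already know $p_x$ within a factor $1\pm1/t$. Otherwise nearly all large counts come from the slightly heavier symbols.

An interactive protocol can acquire this knowledge by doubling $t$. Our non-interactive lower bound withholds it by adding heavier and lighter decoy symbols.

**Connection to [1].** We reuse from [1, 2] the block decomposition of Section 3.2, the division into localization and refinement, and the use of Poissonization in lower bounds. Adaptive refinement, in the form of reallocating users among symbols, also appears in [18]. The main new ingredients are the refinement step of Section 4 and the two contraction inequalities of Section 5.

## 3 Non-interactive algorithms

In Sections 3 and 4 it suffices to achieve error $O(\alpha)$. We also assume that $k$ and $m$ are powers of two. Rescaling $\alpha$, padding the alphabet and discarding samples change $\Phi_1$ and $\Phi_{t_*}$ only by constant factors. We will use the elementary facts that $g$ is increasing and
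$$\lambda\le g(t)\le\lambda+t,\qquad g(at)\le a\,g(t)\ \ (a\ge1),\qquad g(t+\lambda)\le3g(t).\tag{2}$$

**Smoothing.** Split $[k]$ into blocks of size $K_0=1\vee(k/m)$. Each user keeps each sample with probability $1/2$. With probability $1/4$ the sample is replaced by a uniform element of its block, and with probability $1/4$ by a uniform element of $[k]$. The new distribution $p'$ is *smooth*, meaning that
$$p'_x\ge\frac1{4k}\quad\text{and}\quad p'_x\ge\frac{p'(B)}{3K_0}\qquad\text{for every block }B\text{ and }x\in B.$$

Averaging over blocks contracts $\ell_1$, so $\|p'-q'\|_1\ge\frac14\|p-q\|_1$. Given any estimate $v\in\mathbb R^k$ of $p'$, a minimizer $q\in\Delta_k$ of $\|q'-v\|_1$ therefore satisfies $\|q-p\|_1\le8\|v-p'\|_1$. Thus we may assume that $p$ itself is smooth.

**Theorem 3.** *Let $\varepsilon\le k$ and $\alpha\le1/2$. There is a non-interactive protocol with $O(\Phi_1(\alpha))$ users and output $\hat p\in\Delta_k$ such that, for every smooth $p$,*
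$$\mathbb E\big[1\wedge\chi^2(\hat p\|p)\big]\lesssim\alpha^2 .$$

Since $d_{\rm TV}^2\le1\wedge\chi^2$, this gives the first upper bound of Theorem 1. Section 4 needs the stronger $\chi^2$ guarantee.

### 3.1 High privacy or large $m$ ($\varepsilon\le1$ or $m\ge k$)

**Lemma 4.** *Let $\varepsilon\le k$, $\alpha\le1/2$, and $n\ge C\frac{k}{\bar\varepsilon}\big(\frac{k}{m\alpha^2}+\log\frac1\alpha\big)$. There is a non-interactive protocol with $\mathbb E[1\wedge k\|\hat p-p\|_2^2]\lesssim\alpha^2$ for all $p\in\Delta_k$.*

The protocol fits a privatized sketch of random Fourier features [9, 15]. A feature is a triple $\omega=(S,w,\phi)$ of independent uniform draws from the subsets of $[k]$, from $[0,m^{-1/2}]$ and from $[0,2\pi]$. Let $N_S(X)$ be the number of samples in $S$. Define
$$f_X(\omega)=\cos(wN_S(X)+\phi),\qquad f_q=\mathbb E_{X\sim q^{\otimes m}}f_X .$$
We write $\|\cdot\|$ for the $L^2$ norm over $\omega$.

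1. *Privatization scheme.* Let $s=\lceil\varepsilon\rceil$ and $\beta=\tanh(\varepsilon/(2s))$. User $u$ has independent public features $\omega_{u1},\dots,\omega_{us}$. The user sends independent signs $Y_{uj}$ with means $\beta f_{X_u}(\omega_{uj})$. Each sign is $(\varepsilon/s)$-LDP.
2. *Estimation scheme.* Let $\mathcal N$ be a maximal $(c_1\alpha/\sqrt k)$-separated subset of $\Delta_k$ in $\ell_2$, for a small constant $c_1$. Put $G(f)=\frac1{\beta ns}\sum_{u,j}Y_{uj}f(\omega_{uj})$. Output a minimizer of $\|f_q\|^2-2G(f_q)$ over $q\in\mathcal N$.

The analysis is in Appendix A. For smooth $p$ we have $\chi^2(\hat p\|p)\le4k\|\hat p-p\|_2^2$. Also, $\kappa\asymp\bar\varepsilon$ when $\varepsilon\le1$, and $g(1)\asymp\lambda$ when $m\ge k$. So Lemma 4 proves Theorem 3 in these two cases.

### 3.2 Low privacy and small $m$ ($\varepsilon>1$ and $m<k$)

We use the block scheme of [1], with Lemma 4 as its first step. There are $m$ blocks of size $K_0$.

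1. Estimate the block masses $b=(p(B))_B$ by Lemma 4, with alphabet size $m$ and budget $\varepsilon\wedge m$. Skip this step if $m=1$. It uses $O((1+m/\varepsilon)/\alpha^2)$ users and gives $\mathbb E[1\wedge\chi^2(\hat b\|b)]\lesssim\alpha^2$.
2. Put $\varepsilon_1=\varepsilon\wedge\log(2K_0)\ge1$. Assign $n_1=\lceil K_0(1+K_0e^{-\varepsilon_1})/\alpha^2\rceil$ new users to each block, with each user serving up to $\lfloor\varepsilon/\varepsilon_1\rfloor$ blocks.
3. For a block $B$, let $V$ be the user's first sample in $B$, or $\bot$ if there is none. The user sends independent bits indexed by $B\cup\{\bot\}$. Bit $V$ has mean $1/2$ and the others have mean $1/(e^{\varepsilon_1}+1)$. This is the $\varepsilon_1$-LDP unary encoding of [16].

Step 2 uses at most $n_1(1+2m\varepsilon_1/\varepsilon)$ users. If $\varepsilon_1=\varepsilon$, this is $O(k^2/(me^\varepsilon\alpha^2))$. Otherwise it is $O((K_0+k\log(2K_0)/\varepsilon)/\alpha^2)$. In both cases the total is $O(\Phi_1(\alpha))$.

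Debiasing the bits gives an estimate $\hat v$ of the law $v$ of $V$, with
$$\mathbb E\|\hat v-v\|_2^2\lesssim(1+K_0e^{-\varepsilon_1})/n_1\le\alpha^2/K_0.$$
On $B$ we have $v=(1-v_\bot)\,p(\cdot\mid B)$, and $1-v_\bot\ge1-e^{-1/4}\ge1/5$ by smoothness.

Let $\hat p_B$ be the Euclidean projection of $\hat v|_B/\max\{1/5,1-\hat v_\bot\}$ onto the simplex. Then $\|\hat p_B-p(\cdot\mid B)\|_2\le10\|\hat v-v\|_2$. Since $p(x\mid B)\ge1/(3K_0)$, we get $\mathbb E\chi^2(\hat p_B\|p(\cdot\mid B))\lesssim\alpha^2$.

Output $\hat p_x=\hat b_B\,\hat p_B(x)$ for $x\in B$. We have
$$\chi^2(\hat p\|p)=\chi^2(\hat b\|b)+\sum_B\frac{\hat b_B^2}{b_B}\chi^2\big(\hat p_B\|p(\cdot\mid B)\big).$$
The weights $\hat b_B^2/b_B$ are independent of the $\hat p_B$, and they sum to at most 2 whenever $\chi^2(\hat b\|b)\le1$. This completes the proof of Theorem 3. ∎

## 4 Interactive algorithm

**Theorem 5.** *Let $\varepsilon\le k$ and $\alpha\le1/2$. There is an interactive protocol with $O(\Phi_{t_*}(\alpha))$ users and expected $\ell_1$ error $O(\alpha)$ for every smooth $p$.*

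Let $t_0=1\vee\lambda$, and let $C_1\ge4$ be a large constant. If $t_*\le C_1t_0$, then $g(t_*)\lesssim g(1)$ by (2), and Theorem 3 suffices. So assume $t_*>C_1t_0$. Then $\tau>1$ and $L>1$, hence
$$t_*\log(e+t_*/\lambda)\le L=\varepsilon\wedge\log(k/\varepsilon).\tag{3}$$
In particular $\varepsilon>1$ and $t_*/\lambda\le k$, so $t_*\le m$.

### 4.1 One refinement step

The input is a vector $q$ with all $q_x\ge1/(4k)$, an integer $t\in[t_0,t_*/C_1]$, and an integer $r\ge1$. Set
$$\mu=\frac\lambda{32},\qquad b=\frac{\mu^t}{t!}\le1,\qquad \eta=\frac1{30}.$$
Let $K$ be the least power of two with $K\ge e^{3\mu}/b$, and let $\varepsilon_1=\log(90K)$.

We have $\varepsilon_1\lesssim t\log(e+t/\lambda)$. So (3) gives $\varepsilon_1\le L$ when $C_1$ is large. Consequently
$$\varepsilon_1\le\varepsilon,\qquad K\le k/\varepsilon,\qquad t\le m/2 .$$

Split $[k]$ into groups of $K$ symbols. Each group is served by $T=15rK$ users, one after another. All its symbols start out *live*.

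1. *Privatization scheme.* The user draws $M\sim\mathrm{Poi}(m/8)$ and sets $V=\bot$ if $M>m$. Otherwise the user computes $V$ as follows.
   - Among the first $M$ samples, keep each occurrence of $x$ with probability $1/(4kq_x)$. Let $N_x$ be the number kept.
   - Mark $x$ with $+$ if $N_x=t$. If $N_x=0$, mark $x$ with $-$ with probability $b$.
   - Let $x$ be the smallest marked live symbol of the group. If it exists and $M-N_x\le m/2$, set $V=(x,\text{its mark})$. Otherwise set $V=\bot$.

   With probability $1-\eta$ the user sends $V$. Otherwise the user sends a uniform one of the $2K+1$ possible messages.

2. *Retirement.* A message $(x,\pm)$ with $x$ live is a *report* of $x$. After $r$ reports, $x$ retires and is no longer live.

3. *Estimation scheme.* If $x$ never retires, put $q'_x=q_x$. Otherwise, suppose that $x$ was live for $\sigma$ users and received $R^+$ reports marked $+$. With $\eta'=\eta/(2K+1)$, put
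$$\hat\pi=\frac{R^+-\eta'\sigma}{r-2\eta'\sigma}.$$
Clip $\hat\pi$ to $[\frac1{1+e},\frac e{1+e}]$, and set
$$q'_x=\frac1{4k}\vee q_x\Big(\frac{\hat\pi}{1-\hat\pi}\Big)^{1/t}.$$

Retirement prevents a badly underestimated symbol from crowding out the rest of its group. The test $M-N_x\le m/2$ treats the two marks alike, so truncating the Poisson sample introduces no bias in their ratio.

Each message is $\varepsilon_1$-LDP. One user can therefore serve $\lfloor\varepsilon/\varepsilon_1\rfloor$ groups, with fresh private randomness for each. This number lies between 1 and $k/K$. So the step uses
$$O\Big(\frac{Tk\varepsilon_1}{K\varepsilon}\Big)=O\Big(\frac k\varepsilon\,r\,t\log(1+t/\lambda)\Big)\tag{4}$$
users. Its accuracy is given by the next lemma, proved in Appendix B.

**Lemma 6.** *Always $|\log(q'_x/q_x)|\le1/t$. If $|\log(q_x/p_x)|\le1/t$, then, whatever the other coordinates of $q$ are,*
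$$\Pr\big[\,|\log(q'_x/p_x)|>w/t\,\big]\le3e^{-w^2r/576}\qquad\text{for all }w>0 .$$

### 4.2 The full protocol

**Localization stage.** Run Theorem 3 with accuracy $\alpha'=\sqrt{\alpha/t_0}$, which lies in $[\alpha,1/2]$. Put $q^0_x=\hat p_x\vee\frac1{4k}$.

**Refinement stage.** Let $t_j=2^jt_0$, and let $J$ be the largest index with $t_J\le t_*/C_1$. For $j=0,\dots,J$, apply Section 4.1 to $q^j$ with new users, taking
$$t=t_j,\qquad r=r_j=\Big\lceil\frac{2^{(J-j)/2}}{(\alpha t_J)^2}\Big\rceil .$$
Call the result $q^{j+1}$. The output is $q^{J+1}$.

*Proof of Theorem 5.* We first count users. Since $\alpha t_*\le1$,
$$\frac1{\alpha'^2g(1)}=\frac{t_0\log(1+1/\lambda)}\alpha\lesssim\frac{\log(1+t_*/\lambda)}\alpha\le\frac1{\alpha^2g(t_*)} .$$
Hence $\Phi_1(\alpha')\lesssim\Phi_{t_*}(\alpha)$. The costs (4) are dominated by a geometric series with sum $O(k/(\varepsilon\alpha^2g(t_J)))$, and $t_J\asymp t_*$. The total is $O(\Phi_{t_*}(\alpha))$.

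For the error, call $x$ *good at step $j$* if $|\log(q^j_x/p_x)|\le1/t_j$. Steps $j,\dots,J$ together move $\log q_x$ by at most $2/t_j$.

Suppose $x$ is not good at step 0. Then $|q^0_x-p_x|\ge p_x/(2t_0)$. Its total movement is $O(q^0_x/t_0)=O(|q^0_x-p_x|)$. Also $|q^0_x-p_x|\le|\hat p_x-p_x|$. So these symbols together contribute expected error at most
$$C\,\mathbb E\big[2\wedge2t_0\chi^2(\hat p\|p)\big]\lesssim t_0\alpha'^2=\alpha .$$

Now condition on $q^0$, and suppose $x$ is good at step 0. If $x$ is good at step $j$, its final logarithmic error is at most $3/t_j$. Split according to the first step at which $x$ stops being good, if there is one. Lemma 6, with $w=1/2$ for $j<J$ and integrated over $w$ for $j=J$, gives
$$\mathbb E\Big|\log\frac{q^{J+1}_x}{p_x}\Big|\lesssim\sum_{j<J}\frac{e^{-cr_j}}{t_j}+\frac1{t_J\sqrt{r_J}}\lesssim\alpha .$$
The last inequality uses $e^{-cr_j}\lesssim r_j^{-4}\le4^{-(J-j)}\alpha t_J$. The logarithmic error never exceeds 3, so $\mathbb E|q^{J+1}_x-p_x|\lesssim\alpha p_x$. Summing over $x$ finishes the proof. ∎

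## 5 Lower bound

The first three terms of (1) follow from known arguments [1, 4, 13], which we include in Appendix C.1. For $\varepsilon<1$ the fourth term is at most a constant times the second, since $g\ge\lambda$. For any fixed $c_0>0$, if $\alpha^2\lambda>c_0$, then the third term dominates all the others up to a constant. Here we use $\bar\varepsilon\le\kappa\wedge k$.

It remains to prove the fourth term when $\varepsilon\ge1$ and $\alpha^2\lambda\le c_0$, with $c_0$ and $\alpha_0$ small. Fix a protocol with risk at most $\alpha$. As in [4, 8, 11], we divide the information in each message among the coordinates.

### 5.1 Interactive protocols

Dropping one symbol if necessary, assume that $k$ is even. Let $\gamma=8\alpha$. For $z\in\{\pm1\}^{k/2}$, take Paninski's distributions [14]
$$p_z(2i-1)=\frac{1+\gamma z_i}k,\qquad p_z(2i)=\frac{1-\gamma z_i}k .$$
Write $z^{\oplus i}$ for $z$ with coordinate $i$ flipped. We measure information by the one-sided divergence
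$$\Psi(P,P')=\mathbb E_P\,\psi\Big(\log\frac{P(Y)}{P'(Y)}\Big),\qquad\psi(s)=s_+\wedge s_+^2 .$$

**Lemma 7.** *Let $\mathcal D(P,P')$ be either $\Psi(P,P')$ or $\chi^2(P'\|P)$. An interactive protocol with risk at most $\alpha$ must satisfy*
$$n\sup_{z,W}\sum_{i}\mathcal D\big(W^{p_z},W^{p_{z^{\oplus i}}}\big)\gtrsim k,$$
*where $W$ ranges over $\varepsilon$-LDP channels.*

**Lemma 8.** *Let $\varepsilon\ge1$, $\gamma\le1/8$ and $\gamma^2\lambda\le1/24$. For all $z$ and all $\varepsilon$-LDP channels $W$,*
$$\sum_i\Psi\big(W^{p_z},W^{p_{z^{\oplus i}}}\big)\lesssim\gamma^2\varepsilon\,g(\tau\wedge\gamma^{-1}).$$

These are proved in Appendices C.1 and C.3. Together they give $n\gtrsim k/(\varepsilon\alpha^2g(t_*))$, as required.

### 5.2 Non-interactive protocols

Let $\mu=4\lambda$ and $v=\frac12(1\wedge\mu^{-1/2})$. Draw $\nu_1,\dots,\nu_k$ independently and uniformly from
$$\{\mu,\ \mu(1+\gamma),\ \mu(1+v),\ \mu(1-v)\},$$
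and let $p_\nu=\nu/\|\nu\|_1$. The estimator has to separate the first two values. The last two are the decoys. The next lemma shows that a channel which separates the first two values must spend information on the decoys.

Write $\mathbb E_w$ for expectation under $\mathrm{Poi}(\mu(1+w))$, and put $\mathrm{Ent}_w(f)=\mathbb E_w[f\log(f/\mathbb E_wf)]$.

**Lemma 9.** *For $0<\gamma\le v/4$ and every bounded nonzero $f:\{0,1,\dots\}\to[0,\infty)$,*
$$\frac{(\mathbb E_\gamma f-\mathbb E_0f)^2}{\mathbb E_0f}\lesssim\gamma^2g(1)\big(\mathrm{Ent}_v(f)+\mathrm{Ent}_{-v}(f)\big).$$

Appendix C.4 proves the lemma and deduces $n\gtrsim k/(\varepsilon\alpha^2g(1))$. This completes the proof of Theorem 1.

## A Proof for the non-interactive algorithm (Lemma 4)

Let $d(p,q)=1\wedge\sqrt m\|p-q\|_2$, and let $\|\cdot\|_{\psi_2}$ be the subgaussian norm over $\omega$.

**Claim.** $\|f_p-f_q\|\asymp\|f_p-f_q\|_{\psi_2}\asymp d(p,q)$.

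*Proof.* Put $u_a=1-a+ae^{iw}$, so that $f_q=\mathrm{Re}(e^{i\phi}u_{q(S)}^m)$. As $|u_a|\le1$,
$$|f_p-f_q|\le2\wedge\sqrt m\,|p(S)-q(S)| .$$
The difference $p(S)-q(S)$ is a Rademacher sum with coefficients $(p_x-q_x)/2$. This gives the upper bounds.

For the lower bound, we have
$$|u_a|^2=1-2a(1-a)(1-\cos w)\ge1-w^2/4,$$
so $|u_a|^{2m}\ge3/4$. Moreover $\partial_a\arg u_a=\sin w/|u_a|^2$. The derivative of this quantity in $w$ is
$$\frac{\cos w}{|u_a|^2}+\frac{2a(1-a)\sin^2w}{|u_a|^4}\in[1/2,3].$$

Fix $0\le a<b\le1$. The phase difference $\Theta(w)=m(\arg u_b-\arg u_a)$ vanishes at $w=0$. Its derivative lies between $m(b-a)/2$ and $3m(b-a)$. With $h=\sqrt m(b-a)$, a change of variables gives
$$\mathbb E_w|u_a^m-u_b^m|^2\ge3\,\mathbb E_w\sin^2\frac\Theta2\ge\frac1h\int_0^{h/2}\sin^2\frac\vartheta2\,d\vartheta\gtrsim1\wedge h^2 .$$
Taking the real part and averaging over $\phi$ loses a factor 2. By the Paley–Zygmund inequality, $|p(S)-q(S)|\ge\|p-q\|_2/4$ with probability bounded below. The claim follows. ∎

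By discarding samples, we may assume $m\le k/\alpha^2$. Put $\rho=\alpha\sqrt{m/k}\le1$. Since $\bar\varepsilon\le k$, the hypothesis on $n$ gives
$$n\ge\frac{n\bar\varepsilon}k\ge C'\big(\rho^{-2}+\log(1/\alpha)\big),\tag{5}$$
where $C'$ may be taken as large as we wish.

Choose $p_0\in\mathcal N$ with $\|p_0-p\|_2\le c_1\alpha/\sqrt k$. Put $r(q)=\sqrt k\|q-p_0\|_2/\alpha$, so that $d(q,p_0)=1\wedge\rho\,r(q)$. It suffices to show that $\mathbb E[1\wedge\alpha^2r(\hat p)^2]\lesssim\alpha^2$.

By volume comparison, at most $(CR)^k$ net points have $r(q)\le R$, for every $R\ge1$. Also $|\mathcal N|\le(C/\alpha)^k$. Indeed, open cubes of side $c_1\alpha/k$ centered at the net points are disjoint, and they lie in an $\ell_1$ ball of radius 2, which has volume $4^k/k!$.

Let $\bar f=\frac1n\sum_uf_{X_u}$ and $\zeta=\|\bar f-f_p\|$. Then $\mathbb E\zeta^2\le1/n$. Write $h_q=f_q-f_{p_0}$ and $\Xi_q=G(h_q)-\langle\bar f,h_q\rangle$. Comparing the objective at $\hat p$ and at $p_0$ gives
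$$\|h_{\hat p}\|^2\le2\|h_{\hat p}\|\,\|\bar f-f_{p_0}\|+2\Xi_{\hat p}.$$
So at least one of two cases occurs.

*Case 1: $\|h_{\hat p}\|\le4\|\bar f-f_{p_0}\|$.* If $c_1$ is small enough, the claim gives $d(\hat p,p_0)\le C\zeta+\rho/2$. When $C\zeta<1/2$, this is less than 1, and so $r(\hat p)\le C\zeta/\rho+1/2$. That bound has second moment $O(1)$ by (5).

Changing one user's data changes $\zeta$ by at most $2/n$. McDiarmid's inequality and (5) therefore give $\Pr[C\zeta\ge1/2]\le e^{-cn}\le\alpha^2$. So this case contributes $O(\alpha^2)$.

*Case 2: $\Xi_{\hat p}\ge\|h_{\hat p}\|^2/4$.* Fix $q$ and condition on the samples. Then $\Xi_q$ is an average of $ns$ independent centered variables, each of subgaussian norm $O(\|h_q\|/\beta)$. Since $s\beta^2\asymp\bar\varepsilon$,
$$\Pr\big[\Xi_q\ge\|h_q\|^2/4\big]\le\exp\big(-cn\bar\varepsilon\,(1\wedge\rho^2r(q)^2)\big).$$
Sum over the shells $2^{j-1}<r(q)\le2^j$, treating the points with $\rho\,r(q)>1$ separately. This case contributes at most
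$$\alpha^2+\alpha^2\sum_{j\ge1}4^j(C2^j)^ke^{-cn\bar\varepsilon\rho^24^{j-1}}+(C/\alpha)^ke^{-cn\bar\varepsilon},$$
which is $O(\alpha^2)$ by (5). ∎

## B Proof for the refinement step (Lemma 6)

The first assertion follows from the clipping. For the second, fix $x$ with $|\log(q_x/p_x)|\le1/t$. All probabilities for a single user are conditional on the earlier messages, at a time when $x$ is live.

**The law of one message.** Imagine that the user has infinitely many samples and carries out the three bulleted operations even when $M>m$. The value of $V$ is unchanged, because a marked symbol that passes the test forces $M\le m/2+t\le m$.

By Poisson splitting, $N_x\sim\mathrm{Poi}(\mu_x)$, where $\mu_x=\mu p_x/q_x\le3\mu$. Moreover, the mark of $x$ is independent of the event
$$E=\{M-N_x\le m/2,\text{ and no live }x'<x\text{ in the group is marked}\}.$$
Hence
$$\Pr[V=(x,-)]=e^{-\mu_x}b\Pr[E]\ge\frac{\Pr[E]}K,\qquad \Pr[V=(x,+)]=\Big(\frac{p_x}{q_x}\Big)^t\Pr[V=(x,-)].\tag{6}$$
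If $M\le m/2$ and $V=\bot$, then no live symbol of the group is marked, so $E$ holds. By Markov's inequality,
$$\Pr[E]+\Pr[V\ne\bot]\ge\Pr[M\le m/2]\ge3/4.\tag{7}$$

**The symbol retires with high probability.** For the $u$th user of the group, let
$$\xi_u=\mathbf 1\{u\text{ reports }x\}+K^{-1}\mathbf 1\{u\text{ reports some symbol}\}.$$
Every symbol is reported at most $r$ times, so $\sum_u\xi_u\le2r$.

While $x$ is live, (6) and (7) give $\mathbb E\xi_u\ge(1-\eta)\frac3{4K}\ge\frac1{2K}$. Since $e^{-\xi}\le1-2\xi/5$ on $[0,2]$, it follows that $\mathbb Ee^{-\xi_u}\le e^{-1/(5K)}$.

Let $\sigma\le T$ be the number of users for whom $x$ is live. Optional stopping gives
$$\mathbb E\exp\Big(\frac{\sigma}{5K}-\sum_{u\le\sigma}\xi_u\Big)\le1.$$
So $x$ fails to retire with probability at most $e^{2r-T/(5K)}=e^{-r}$.

**The marks determine $p_x$.** Define $\pi$ by $\pi/(1-\pi)=(p_x/q_x)^t$. Then $\pi\in[\frac1{1+e},\frac e{1+e}]$. Put
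$$\zeta_u=(1-\pi)\mathbf 1\{Y_u=(x,+)\}-\pi\mathbf 1\{Y_u=(x,-)\}.$$
By (6), only the uniform noise contributes to the mean of $\zeta_u$. Thus $\mathbb E\zeta_u=(1-2\pi)\eta'$ while $x$ is live. Let $\mathcal M=\sum_{u\le\sigma}(\zeta_u-(1-2\pi)\eta')$.

For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$. Hence $\mathbb Ee^{s\zeta_u-s^2\zeta_u^2}\le e^{s\mathbb E\zeta_u}$ for $|s|\le1/2$. Since $\sum_{u\le\sigma}\zeta_u^2\le r$, optional stopping yields $\mathbb Ee^{s\mathcal M}\le e^{s^2r}$. Therefore
$$\Pr[|\mathcal M|>ar]\le2e^{-a^2r/4}\qquad(0<a\le1).$$

If $x$ retires, then before clipping we have $\mathcal M=(\hat\pi-\pi)(r-2\eta'\sigma)$. Also $2\eta'\sigma\le\eta T/K=r/2$. The function $\log\frac\pi{1-\pi}$ is 6-Lipschitz on the clipping interval. Neither the clipping nor the floor $1/(4k)$ increases the error. So
$$t\,|\log(q'_x/p_x)|\le12|\mathcal M|/r .$$
For $w\le2$, the probability in the lemma is thus at most $e^{-r}+2e^{-w^2r/576}\le3e^{-w^2r/576}$. For $w>2$ it is zero, by the first assertion. ∎

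## C Proofs for the lower bounds

### C.1 Lemma 7 and the first three terms

*Proof of Lemma 7.* First let $Z$ be a single sign with an arbitrary prior, and let $Y\sim P_Z$. We show that
$$I(Z;Y)\le\mathbb E\,\mathcal D(P_Z,P_{-Z}).\tag{8}$$

For $\chi^2$, let $z$ be the more likely sign, with prior probability $\pi\ge1/2$. Then
$$I(Z;Y)\le(1-\pi)\mathrm{KL}(P_{-z}\|P_z)\le\pi\chi^2(P_{-z}\|P_z).$$

For $\Psi$, fix $y$. Choose $z$ so that $s=\log(P_z(y)/P_{-z}(y))\ge0$, and let $\pi$ be its prior probability. Put $\pi_a=\pi e^a/(1-\pi+\pi e^a)$, so that the posterior probability of $z$ is $\pi_s$. Since $\frac{d}{da}\pi_a=\pi_a(1-\pi_a)$, the KL divergence of the posterior from the prior equals
$$\int_0^sa\,\pi_a(1-\pi_a)\,da\le\pi_s\,(s\wedge s^2).$$
Multiplying by $\Pr[Y=y]$ turns the right side into $\Pr[Z=z,Y=y]\,\psi(s)$. Summing over $y$ proves (8).

Now let $Z$ be uniform on $\{\pm1\}^{k/2}$. Decode $Z_i$ by the sign of $\hat p_{2i-1}-\hat p_{2i}$. Each wrong sign contributes at least $\gamma/k$ to the total variation error. So the average error probability is at most $2\alpha/\gamma=1/4$. Fano's inequality and the chain rule give
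$$k\lesssim\sum_iI(Z_i;U,Y^n\mid Z_{-i})=\sum_u\sum_iI(Z_i;Y_u\mid Z_{-i},U,Y^{u-1}).$$
Apply (8) conditionally to each term. The inner sum is then at most $\mathbb E\sum_i\mathcal D(W_u^{p_Z},W_u^{p_{Z^{\oplus i}}})$, which proves the lemma. ∎

**The third term** (following [13]). By volume comparison, $\Delta_k$ contains $(c/\alpha)^{k-1}$ points at pairwise total variation distance more than $8\alpha$. A protocol with risk at most $\alpha$ identifies a uniformly chosen one with probability at least $3/4$.

Any two output laws of an $\varepsilon$-LDP channel have KL divergence at most $\varepsilon\wedge\varepsilon(e^\varepsilon-1)\le2\bar\varepsilon$. So the transcript carries information at most $2n\bar\varepsilon$. Fano's inequality gives $n\bar\varepsilon\gtrsim k\log(1/\alpha)$.

**The first two terms** (following [1, 4]). As noted in Section 5, we may assume $\alpha^2\lambda\le c_0$. The functions $p_{z^{\oplus i}}^{\otimes m}/p_z^{\otimes m}-1$ are centered under $p_z^{\otimes m}$. They are orthogonal, because the single-sample perturbations have disjoint supports. Each has squared norm
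$$\delta=\Big(1+\frac{8\gamma^2}{k(1-\gamma^2)}\Big)^m-1\lesssim\gamma^2\lambda .$$
By Bessel's inequality,
$$\sum_i\chi^2\big(W^{p_{z^{\oplus i}}}\|W^{p_z}\big)\le\delta\sum_y\frac{\mathrm{Var}\,W(y\mid X)}{\mathbb E\,W(y\mid X)}\le\delta\kappa .$$
The last step uses that a variable $V\in[a,e^\varepsilon a]$ satisfies $\mathrm{Var}\,V\le(e^\varepsilon a-\mathbb EV)(\mathbb EV-a)\le\frac\kappa4(\mathbb EV)^2$.

By data processing, the same sum is also at most $\delta k$. Lemma 7 now gives $n\gtrsim k/(\alpha^2\lambda(\kappa\wedge k))$.

### C.2 Poissonization of a channel

For $\nu\in(0,\infty)^k$, let $P_\nu$ be the law of independent counts $N_x\sim\mathrm{Poi}(\nu_x)$. Given a channel $W$, define a channel $\widetilde W$ on count vectors as follows. If the total count is less than $m$, it outputs a new symbol $\bot$. Otherwise it orders the samples at random and applies $W$ to the first $m$.

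If $\|\nu\|_1\ge2m$, then for $y\ne\bot$,
$$\mathbb E_{P_\nu}\widetilde W(y\mid N)=\rho_\nu W^{\nu/\|\nu\|_1}(y),\qquad\rho_\nu=\Pr[\mathrm{Poi}(\|\nu\|_1)\ge m]\ge\tfrac12 .\tag{9}$$
By privacy, $\widetilde W(y\mid N)\le e^\varepsilon W^p(y)$ for every $N$, every $p$ and every $y\ne\bot$.

### C.3 Interactive protocols (Lemma 8)

Let $\mu=2\lambda$ and $\theta=\log\frac{1+\gamma}{1-\gamma}\in[2\gamma,3\gamma]$. Let $P$ be the law of independent $A\sim\mathrm{Poi}(\mu(1+\gamma))$ and $B\sim\mathrm{Poi}(\mu(1-\gamma))$. Put $D=A-B$. Swapping the two means gives a law with likelihood ratio $e^{-\theta D}$ with respect to $P$.

**Claim.** *Let $Q$ have bounded density with respect to $P$, and suppose that $x=-\theta^{-1}\log\mathbb E_Qe^{-\theta D}$ is positive. Then $x\le\mathbb E_QD$ and $\mathrm{KL}(Q\|P)\gtrsim x\log(1+x/\lambda)$.*

*Proof.* The first assertion is Jensen's inequality.

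Suppose $x\ge4\gamma\mu$. Since $\mathbb E_PD=2\gamma\mu$, we have $\mathbb E_QD-\mathbb E_PD\ge x/2$. For $s\ge0$,
$$\log\mathbb E_Pe^{s(D-\mathbb E_PD)}\le2\mu(e^s-1-s)\le\mu s(e^s-1).$$
Donsker–Varadhan with $s=\log(1+x/(4\mu))$ gives $\mathrm{KL}(Q\|P)\ge sx/4$, which suffices.

Suppose instead that $x<4\gamma\mu$. Then $\theta x\le12\gamma^2\mu\le1$. The variable $G=(1-e^{-\theta D})/\theta$ satisfies
$$G\le\frac1\theta,\qquad\mathbb E_PG=0,\qquad\mathbb E_PG^2=\frac{e^{8\gamma^2\mu/(1-\gamma^2)}-1}{\theta^2}\le4\mu,\qquad\mathbb E_QG=\frac{1-e^{-\theta x}}\theta\ge\frac x2 .$$
Take $s=x/(16\mu)\le\theta$. Then $sG\le1$, so $e^{sG}\le1+sG+s^2G^2$. Donsker–Varadhan gives
$$\mathrm{KL}(Q\|P)\ge\frac{sx}2-4\mu s^2=\frac{x^2}{64\mu}\gtrsim x\log(1+x/\lambda).\qquad∎$$

Now apply Appendix C.2 with $\nu=2mp_z$. For $y\ne\bot$, let $Q^y$ be the law of $N$ given that $\widetilde W$ outputs $y$. By (9),
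$$\frac{dQ^y}{dP_\nu}\le2e^\varepsilon,\qquad\sum_yW^{p_z}(y)\,Q^y\le2P_\nu .\tag{10}$$

Let $D_i$ be the count of the heavier symbol of pair $i$ minus the count of the lighter one. Flipping $z_i$ leaves $\rho_\nu$ unchanged. Hence
$$\frac{W^{p_{z^{\oplus i}}}(y)}{W^{p_z}(y)}=\mathbb E_{Q^y}e^{-\theta D_i}.$$
Put $x_i(y)=\theta^{-1}(-\log\mathbb E_{Q^y}e^{-\theta D_i})_+$. The quantity to be bounded is $\Sigma=\sum_i\mathbb E\,\psi(\theta x_i(Y))$, where $Y\sim W^{p_z}$.

The pairs are independent under $P_\nu$. Applying the claim to the marginals of $Q^y$ and using (10), we obtain
$$\sum_ix_i(y)\log(1+x_i(y)/\lambda)\lesssim\mathrm{KL}(Q^y\|P_\nu)\lesssim\varepsilon\qquad\text{for every }y.\tag{11}$$
From the definitions of $\psi$ and $g$, for $x>0$,
$$\psi(\theta x)\le\theta^2g(x\wedge\theta^{-1})\cdot x\log(1+x/\lambda).\tag{12}$$
Together these give $\Sigma\lesssim\gamma^2\varepsilon\,g(1/\gamma)$.

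It remains to show $\Sigma\lesssim\gamma^2\varepsilon\,g(\tau)$. Put $S=\lambda+\tau$ and $s=\log(1+S/\lambda)\ge\log2$. By (2), $g(S)\le3g(\tau)$. For $a\ge0$ we have
$$2+\frac a{\log(e+a)}\ge2+\frac a{\sqrt{e+a}}\ge\sqrt{e+a}.$$
Taking $a=L/\lambda$ shows that $s\ge\frac12\log(e+L/\lambda)$. Hence $Ss\ge L/2$. Since $\varepsilon\ge1$, one of the following two cases holds.

*Case 1: $L=\varepsilon$.* By (11), $x_i\log(1+x_i/\lambda)\lesssim S\log(1+S/\lambda)$. So $x_i(y)\lesssim S$ for all $i$ and $y$. The bound follows from (11) and (12).

*Case 2: $L\ge\log(k/\varepsilon)$.* Let $T=7S$. By (11) and (12), the terms with $x_i\le2T$ contribute $O(\gamma^2\varepsilon\,g(S))$. For the other terms, the first part of the claim and Jensen's inequality give
$$x_i^2\mathbf 1\{x_i>2T\}\le4(x_i-T)_+^2\le4\,\mathbb E_{Q^y}(D_i-T)_+^2 .$$
By (10), the mean of the right side over $Y$ is at most $8\,\mathbb E_P(A-T)_+^2$. The Poisson variable $A$ has mean at most $3\lambda$, so
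$$\mathbb E_P(A-T)_+^2\le\frac2{s^2}\mathbb E_Pe^{s(A-T)}\le\frac2{s^2}e^{3S-7Ss}\le\frac3se^{-2Ss}\le3g(S)e^{-L}.$$
The last step uses $g(S)=S/s$ and $S\ge1$. Summing over $i$, these terms contribute $O(\gamma^2g(S)\,ke^{-L})$. Since $ke^{-L}\le\varepsilon$, the proof is complete. ∎

### C.4 Non-interactive protocols

*Proof of Lemma 9.* Let $F_w=\mathbb E_wf$. Let $\Lambda_w(N)=(1+w)^Ne^{-\mu w}$ be the likelihood ratio of $\mathrm{Poi}(\mu(1+w))$ to $\mathrm{Poi}(\mu)$. For $|w|\le v$,
$$\log\Lambda_w=(N-\mu)\log(1+w)-\mu\big(w-\log(1+w)\big),$$
and $0\le\mu(w-\log(1+w))\le\mu w^2\le1/4$.

Put $a=v|N-\mu|$. Then $|\log\Lambda_\gamma|\le(\gamma/v)(a+1)$ and $\Lambda_v+\Lambda_{-v}\ge e^{3a/4-1/4}$. As $\gamma/v\le1/4$, we get the pointwise bound
$$(\Lambda_\gamma-1)^2\le(\gamma/v)^2(a+1)^2e^{(a+1)/2}\lesssim(\gamma/v)^2(\Lambda_v+\Lambda_{-v}).\tag{13}$$

We also use $\mathrm{Var}_w(\sqrt f)\le\mathrm{Ent}_w(f)$. To see this, normalize $F_w=1$ and note that $\mathrm{Ent}_w(f)\ge-2\log\mathbb E_w\sqrt f\ge1-(\mathbb E_w\sqrt f)^2$.

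*Case 1: $\mu\ge10^{-4}$.* Here $v^{-2}\lesssim g(1)$. Let $b=\mathbb E_0\sqrt f$. We have
$$F_\gamma-F_0=\mathbb E_0\big[(\sqrt f-b)(\sqrt f+b)(\Lambda_\gamma-1)\big],\qquad\mathbb E_0(\sqrt f+b)^2\le4F_0 .$$
Cauchy–Schwarz and (13) give
$$\frac{(F_\gamma-F_0)^2}{F_0}\lesssim\frac{\gamma^2}{v^2}\sum_{w=\pm v}\mathbb E_w(\sqrt f-b)^2 .$$
For $w=\pm v$ we have $\chi^2\big(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu(1+w))\big)=e^{\mu v^2/(1+w)}-1\le1$. Hence $(b-\mathbb E_w\sqrt f)^2\le\mathrm{Var}_w(\sqrt f)$. So each summand is at most $2\,\mathrm{Ent}_w(f)$.

*Case 2: $\mu<10^{-4}$.* Now $v=1/2$, $\Lambda_{-v}\le2\Lambda_v$ and $g(1)\asymp1/\log(1/\mu)$. Let $b=\sqrt{f(0)}$ and $\beta_w=\mathbb E_w[f\mathbf 1\{N\ge1\}]/F_w$. Note that $f(0)\le2F_0$ and $f(0)\le2F_v$.

Since $\sqrt f-b$ vanishes at 0, we may apply Cauchy–Schwarz on $\{N\ge1\}$ only. This gives
$$\frac{(F_\gamma-F_0)^2}{F_0}\lesssim\gamma^2(\beta_0+\mu)\,\mathbb E_v(\sqrt f-b)^2 .\tag{14}$$

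Suppose $\beta_0\le\sqrt\mu$. Writing the variance as half the mean squared difference of two independent copies shows that
$$\mathrm{Var}_v(\sqrt f)\ge\Pr\nolimits_v[N=0]\;\mathbb E_v(\sqrt f-b)^2 .$$
So (14) is $O(\gamma^2\sqrt\mu\,\mathrm{Ent}_v(f))$, which suffices.

Suppose $\beta_0>\sqrt\mu$. Since $\Lambda_v$ is increasing in $N$, we have $\beta_v\ge\beta_0>\sqrt\mu$. Therefore
$$\mathbb E_v(\sqrt f-b)^2\le\beta_vF_v+\tfrac32\mu f(0)\le2\beta_vF_v .$$
Data processing through the event $\{N\ge1\}$ gives
$$\mathrm{Ent}_v(f)\ge F_v\beta_v\Big(\log\frac{\beta_v}{2\mu}-1\Big)\ge\tfrac14F_v\beta_v\log\frac1\mu .$$
Substituting these two bounds into (14) finishes the proof. ∎

*Proof of the non-interactive lower bound.* Take the prior of Section 5.2 with $\gamma=144\alpha$. For small $\alpha_0$ and $c_0$ we have $\gamma\le v/4$. Every $\nu$ in the support satisfies $\|\nu\|_1\ge2m$. Let $\nu^{x,w}$ be $\nu$ with coordinate $x$ replaced by $\mu(1+w)$. Write $H^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$.

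Fix an $\varepsilon$-LDP channel $W$, and let $\widetilde Y$ be the output of $\widetilde W$. Every output law of $\widetilde W$ is at most $2e^\varepsilon$ times the fixed law $\frac12\delta_\bot+\frac12W(\cdot\mid\mathbf x_0)$. The counts are independent, so for every $\nu$,
$$\sum_xI_\nu(N_x;\widetilde Y)\le I_\nu(N;\widetilde Y)\le\varepsilon+\log2 .\tag{15}$$

Fix $x$ and $\nu_{-x}$. The function $f_y(j)=\Pr[\widetilde Y=y\mid N_x=j]$ does not depend on $\nu_x$. Moreover, $\sum_y\mathrm{Ent}_w(f_y)=I_{\nu^{x,w}}(N_x;\widetilde Y)$. Summing Lemma 9 over $y$ bounds the $\chi^2$ divergence, and hence $H^2$, between the laws of $\widetilde Y$ under $\nu^{x,\gamma}$ and $\nu^{x,0}$.

For unit vectors $a,a'$ we have $\|\sqrt\rho\,a-\sqrt{\rho'}a'\|^2\ge\sqrt{\rho\rho'}\|a-a'\|^2$. So by (9), passing from $\widetilde W$ back to $W$ loses at most a factor 2. Thus
$$H^2\big(W^{p_{\nu^{x,0}}},W^{p_{\nu^{x,\gamma}}}\big)\lesssim\gamma^2g(1)\sum_{w=\pm v}I_{\nu^{x,w}}(N_x;\widetilde Y).$$
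Each decoy value has prior probability $1/4$. Averaging over $\nu$, summing over $x$ and using (15), we get
$$\sum_x\mathbb E_\nu H^2\big(W^{p_{\nu^{x,0}}},W^{p_{\nu^{x,\gamma}}}\big)\lesssim\gamma^2g(1)\,\varepsilon .$$

Let $d_x(\nu)$ be the total variation distance between the laws of $(U,Y^n)$ under $p_{\nu^{x,0}}$ and $p_{\nu^{x,\gamma}}$. Given $U$, the channels are fixed and the messages are independent. This is the only place where non-interactivity is used. Since $d_{\rm TV}^2\le H^2$ and $H^2$ is subadditive over products,
$$\sum_x\mathbb E\,d_x^2\lesssim n\gamma^2g(1)\,\varepsilon .\tag{16}$$

Finally, put $R=\sum_{x'\ne x}\nu_{x'}\ge k\mu/4$. All total intensities are at most $3k\mu/2$, so
$$p_{\nu^{x,\gamma}}(x)-p_{\nu^{x,0}}(x)=\frac{\gamma\mu R}{(R+\mu)(R+\mu+\gamma\mu)}\ge\frac\gamma{9k}.$$
Both values of $\nu_x$ have prior probability $1/4$. The two-point bound in each coordinate gives
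$$\alpha\ge\frac12\sum_x\frac14\cdot\frac\gamma{9k}\,(1-\mathbb E\,d_x)=2\alpha\Big(1-\frac1k\sum_x\mathbb E\,d_x\Big).$$
Hence $\sum_x\mathbb E\,d_x^2\ge k/4$. With (16), this gives $n\gtrsim k/(\varepsilon\alpha^2g(1))$. ∎

## D From users to risk (Corollary 2 and Table 1)

We have $\Phi_t(\alpha)\gtrsim n\varrho_t^2/\alpha^2$ and $\Phi_{t_*}\ge\Phi_\tau$. So Theorem 1 gives both lower bounds.

For the upper bounds, let $t$ be $1$ or $\tau$, and take $\alpha=C'\varrho_t$ with $C'$ large. We may assume $\alpha\le\alpha_0$. The first, second and fourth terms of $\Phi_t(\alpha)$ are then a small fraction of $n$.

Put $B=n\bar\varepsilon/k$. By (2), $\log(1/\alpha)\le\frac12\log(B(\lambda+t))$. Since $\tau\le L$, the hypothesis on $n$ makes this a small fraction of $B$, which handles the third term.

In the interactive case it may happen that $t_*=1/\alpha<\tau$. Then
$$\frac1{\alpha^2g(t_*)}=t_*\log(1+t_*/\lambda)\le L,$$
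which is again a small fraction of $B$. Theorem 1 now gives the corollary.

For Table 1, note that $\tau=1$ when $\varepsilon\le1$ or $\lambda\le e^{-L}$. When $\lambda\ge L$, (2) gives $g(\tau)\asymp g(1)\asymp\lambda$. In between, $g(\tau)\asymp L/\log^2(e+L/\lambda)$.

It remains to compare the last two terms of $\varrho_t$ for $\varepsilon\ge1$. For $t=1$ they cross at $\lambda\asymp e^{-\varepsilon}$, because $y/\log(1+y)$ is increasing. For $t=\tau$ and $e^{-L}\le\lambda\le L$, put $a=(\log(1/\lambda))_+\le\varepsilon$. Then
$$\varepsilon\,g(\tau)\lesssim\frac{\varepsilon^2}{(1+a)^2}\le(1+\varepsilon-a)^2\lesssim\lambda e^\varepsilon ,$$
so the last term of $\varrho_\tau$ dominates the second. ∎
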